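\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\title{A Quantum Lower Bound for Testing Graph Isomorphism\\ Beyond the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\qed}{\rule{2mm}{2mm}}
\newenvironment{proof}{\par\noindent{\bf Proof.}\quad}{\hfill$\qed$\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\maketitle

\begin{abstract}
We study the number of quantum queries needed to test whether two unknown $N$-vertex graphs are isomorphic or far from isomorphic. Chakraborty, Fischer, Matsliah, and de Wolf proved a lower bound of $\Omega(N^{1/3})$ in 2010. The best upper bound, due to Harrow, Lin, and Montanaro, is $O(N\log N)$.

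We prove that $\Omega(N^{4/7}/\log N)$ queries are necessary. Since $N^{1+o(1)}$ classical queries suffice, the problem has no quadratic quantum speed-up. It is also polynomially harder than comparing two unknown distributions on $N$ outcomes, the task from which the earlier lower bound was derived. The proof introduces a way of recording queries to a randomly relabeled graph that remains usable beyond $\sqrt N$ queries.
\end{abstract}

\section{Introduction}

A property tester must decide, from a few queries, whether a large object has some property or is far from having it. Buhrman et al.~\cite{BFNR} showed that quantum queries can help greatly, and many more examples have been found since (see the survey~\cite{MdW}). Lower bounds have been harder to obtain. Many of them come from the collision problem and its relatives, whose quantum complexity is at most the square root of the input size. In this paper we go past that threshold for graph isomorphism.

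\subsection{Graph Isomorphism Testing}

Let $G$ and $H$ be graphs on $N$ vertices, accessed through their adjacency matrices. They are \emph{$\epsilon$-far} if the two matrices differ in at least $\epsilon N^2$ entries under every bijection of the vertex sets. A tester has to accept isomorphic pairs and reject $\epsilon$-far pairs, each with probability at least $2/3$. Throughout, $\epsilon$ is a constant. There are two versions of the problem.

\begin{itemize}
\item \textbf{One unknown graph.} Fischer and Matsliah~\cite{FM} showed that the classical query complexity is $\widetilde\Theta(\sqrt N)$. Chakraborty, Fischer, Matsliah, and de Wolf~\cite{CFMW} gave a quantum bound of $\widetilde\Theta(N^{1/3})$.

\item \textbf{Two unknown graphs.} Classically, $\Omega(N)$ queries are necessary~\cite{FM}, and Onak and Sun~\cite{OS} showed that $N^{1+o(1)}$ suffice. The quantum bounds in~\cite{CFMW} were $\Omega(N^{1/3})$ and $\widetilde O(N^{7/6})$. Harrow, Lin, and Montanaro~\cite{HLM} reduced the upper bound to $O(N\log N)$. We know of no published improvement of the lower bound, which does not use the fact that both graphs are unknown.
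\end{itemize}

Our result concerns the second version (the proof is in Section~\ref{sec:main}).

\begin{theorem}\label{thm:main}
For every $\epsilon\le 1/13$, a quantum algorithm that tests whether two unknown $N$-vertex graphs are isomorphic or $\epsilon$-far makes $\Omega(N^{4/7}/\log N)$ queries.
\end{theorem}

So a second unknown graph makes the quantum problem polynomially harder, and the quantum speed-up is at most a power $7/4+o(1)$. We do not determine the exact exponent, which now lies between $4/7$ and $1$.

The usual routes to a lower bound stop at about $\sqrt N$. The distance between two distributions on $N$ outcomes can be estimated with $O(\sqrt N)$ quantum queries~\cite{BHH}, so a reduction from that problem gives no more. Sample-to-query lifting~\cite{WZ} yields the square root of a sample complexity, and the tester of~\cite{HLM} uses only $O(N\log N)$ copies of a quantum state. The errors of the recording methods for permutations in~\cite{CM,PW} become constant by about $\sqrt N$ queries.

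\subsection{Outline of the Proof}

We compare two random placements of one hidden random graph with random placements of two independent graphs. In the second experiment, we keep for each graph a \emph{record} of the edges and vertex positions on which the algorithm's state depends. The first experiment is obtained by merging the two records. As long as the merged record can be separated again, the algorithm cannot tell the experiments apart.

Two difficulties appear at $\sqrt N$ queries. The records begin to share many vertices. Also, the algorithm becomes able to erase the position of a vertex while keeping information about its edges, for instance by estimating a degree. We show that a merged record can be separated in at most two ways unless two unlikely coincidences occur together. This requires a further argument that the algorithm rarely erases the positions of a whole connected component.

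The records follow Zhandry's compressed oracles~\cite{Zha}, and we bound their size in the spirit of Liu and Zhandry~\cite{LZ}. Passing from a uniform to a planted distribution by a truncated, non-unitary map goes back to Belovs and Rosmanis~\cite{BR}. Belovs~\cite{Bel} recently developed a general framework of this kind, and Gilani and Zhou~\cite{GZ} adapted his argument to subgraph detection. What is new here is the placement by buckets, the resulting exact decomposition of a query, and the treatment of erased vertices.

\section{Preliminaries}

We assume that $N$ is sufficiently large.

\subsection{The Hard Distributions}

Let $s=\lceil12\ln N\rceil$, $m=\lfloor N/s\rfloor$ and $n=\lfloor ms/2\rfloor$. Divide $ms$ of the $N$ vertices into $m$ \emph{buckets} of $s$ ordered \emph{slots}. A \emph{placement} is a function $\sigma:[n]\to\Omega=[m]\times[N^3]$, which gives each hidden vertex a bucket and a key. The hidden vertices sent to a bucket occupy its first slots in the order of their keys. If there are more than $s$ of them, or two have the same key, the bucket \emph{fails} and stays empty.

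For a graph $x$ on $[n]$, let $G(x,\sigma)$ be the $N$-vertex graph in which two occupied slots are adjacent exactly when their occupants are adjacent in $x$. All other vertices are isolated. With $x,x',\sigma,\sigma'$ independent and uniform, let
$$
{\cal D}_{\rm yes}=\big(G(x,\sigma),G(x,\sigma')\big),\qquad
{\cal D}_{\rm no}=\big(G(x,\sigma),G(x',\sigma')\big).
$$
The buckets let us have both independent positions $\sigma(i)$ and an exact isomorphism.

\begin{lemma}\label{lem:hard}
With probability $1-o(1)$, a pair from ${\cal D}_{\rm yes}$ is isomorphic and a pair from ${\cal D}_{\rm no}$ is $1/13$-far.
\end{lemma}

\begin{proof}
A bucket receives at most $s/2$ vertices in expectation, so it overflows with probability at most $e^{-s/6}\le N^{-2}$. Some two keys agree with probability at most $1/N$. If no bucket fails, then $G(x,\sigma)$ is a copy of $x$ with $N-n$ isolated vertices added. This gives the first claim.

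For the second, fix $x'$ and a bijection between the padded copies of $x$ and $x'$. Each of the $\binom n2$ bits of $x$ independently disagrees with its counterpart with probability $1/2$. Except with probability $e^{-\Omega(n^2)}$, a third of them disagree, which accounts for $n(n-1)/3\ge N^2/13$ entries. Take a union bound over the $N!$ bijections.
\end{proof}

\subsection{Records}

We use the standard phase form of a query. The query register holds a triple $(b,u,v)$, where $b$ selects a graph, and the sign is flipped if $u$ and $v$ are adjacent in that graph. Taking $u=v$ gives a trivial query.

We keep the random choices in superposition. Each $\sigma(i)$ is stored in a \emph{site register} $\mathbb C^\Omega$, which starts in the uniform superposition $\ket0$. For the hidden graph we use the Fourier basis $\ket A\propto\sum_x(-1)^{|A\cap x|}\ket x$, indexed by sets $A$ of edges on $[n]$. This register starts in $\ket\emptyset$, and multiplication by $(-1)^{x_e}$ becomes the flip $X_e\ket A=\ket{A\triangle\{e\}}$.

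Split each site register into the span of $\ket0$ and its orthogonal complement, and call $i$ \emph{marked} in the second case. This decomposes the space into orthogonal subspaces indexed by \emph{records} $c=(A,K)$, where $K$ is the set of marked vertices. We write $\psi_c$ for a component of $\psi$, and $c+i=(A,K\cup\{i\})$ for $i\notin K$.

\begin{definition}
For a record $(A,K)$, let $V(A)$ be the set of endpoints of edges of $A$, and let $W=K\cup V(A)$. Vertices outside $W$ are \emph{fresh}. Vertices in $V(A)\setminus K$ are \emph{orphans}. A \emph{cluster} is a connected component of the subgraph of $A$ induced on the orphans, and its \emph{anchors} are its neighbors in $K$. A cluster is \emph{closed} if it has no anchor.
\end{definition}

Under ${\cal D}_{\rm no}$ there are two records, $c=(A,K)$ and $c'=(A',K')$, which we call the two \emph{sides}. Under ${\cal D}_{\rm yes}$ there are two sets of site registers but only one hidden graph. A \emph{relabeling} of a side applies one permutation of $[n]$ to its site registers and its edge set.

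\subsection{Decomposing a Query}

Everything in this subsection is controlled by the query register and acts on the queried side. For each $(u,v)$ fix two distinct buckets that include the buckets of $u$ and $v$. Let $\ket\inn$ and $\ket\out$ be the uniform superpositions over the positions inside and outside these two buckets. With $\sin^2\theta=2/m$, write
$$
\ket0=\cos\theta\,\ket\out+\sin\theta\,\ket\inn,\qquad
\ket1=-\sin\theta\,\ket\out+\cos\theta\,\ket\inn .
$$
Let $a_i=\ket0\bra1$ act on site $i$, and set
$$
L=\sum_i(a_i-a_i^*),\qquad \nu=\sum_ia_i^*a_i .
$$
The operator $a_i^*$ marks $i$ and $a_i$ unmarks it. The unitary $e^{\theta L}$ maps $\ket0$ to $\ket\out$ at every site.

The query equals $\widetilde\Pi_\emptyset+\sum_e\widetilde\Pi_eX_e$. Here $\widetilde\Pi_e$ projects onto the placements in which the occupants of $u,v$ form the pair $e$, and $\widetilde\Pi_\emptyset$ projects onto the remaining placements. These projectors do not distinguish between positions outside the two buckets, so they commute with $\proj\out$ at each site. Moreover, $\widetilde\Pi_e$ annihilates $\ket\out$ at both ends of $e$. Putting $\Pi_e=e^{-\theta L}\widetilde\Pi_ee^{\theta L}$, and likewise for $\Pi_\emptyset$, we find that the query is exactly
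$$
e^{\theta L}\,F\,e^{-\theta L},\qquad\mbox{where}\quad F=\Pi_\emptyset+\sum_e\Pi_eX_e .
$$
The $\Pi_e$ are mutually orthogonal projectors that preserve the record, and $\Pi_e$ vanishes unless $e\subseteq K$. Thus $F$ leaves the marks alone and flips only edges between marked vertices, while $L$ changes one mark and no edge.

We regard each rotation as a continuous evolution. A \emph{state of the run} may be taken at any moment, including the middle of a rotation. Under ${\cal D}_{\rm no}$, every state of the run is invariant under relabeling either side, because the initial state is invariant and every step commutes with relabelings.

\subsection{The Size of a Record}

Fix a constant $\delta\in(0,1]$, to be chosen at the end. The constants hidden in $O(\cdot)$ do not depend on it. Set
$$
\ell=20s,\qquad T=\delta n^{4/7},\qquad p=T/n,\qquad R=Tp=np^2 .
$$
We consider algorithms with $t\le T/(50\ell)$ queries. Since $\theta^2\le\ell/n$, we have
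\begin{equation}\label{eq:par}
(t\theta)^2\ell\le R,\qquad R^3p=\delta^7,\qquad R^2\le T .
\end{equation}
Let $P$ project onto the subspace in which $\nu\le\ell$ and each side has at most $T$ edges, $T$ marks and $R$ orphans. Records and vectors that obey these bounds up to a factor of $2$ are called \emph{small}.

\begin{lemma}\label{lem:size}
Every state $\psi$ of the run under ${\cal D}_{\rm no}$ satisfies $\norm{(I-P)\psi}\le n^{-5}$.
\end{lemma}

\begin{proof}
The bound on edges always holds. For $\nu$, write $\psi=e^{-\phi L}\psi'$, where $0\le\phi\le\theta$ and $\psi'$ is the state just before or just after a query. In $\psi'$ the placements are uniformly distributed. The operator $e^{\phi L}2^\nu e^{-\phi L}$ is the tensor product over the sites of $I+\proj y$, where $\ket y=-\sin(\theta-\phi)\ket\out+\cos(\theta-\phi)\ket\inn$. We have $\proj y\preceq(4/m)I+2P_\inn$, where $P_\inn$ projects onto the positions in the two buckets. Summing over the possible pairs of buckets,
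$$
\bra\psi2^\nu\ket\psi\le m^2(1+8/m)^n\le m^2e^{4s}.
$$
Hence $\nu>\ell$ has probability at most $n^{-50}$.

Now let $(\Phi,\Phi_0)$ be either the number of marks of one side and $T$, or its number of orphans and $R$. Put $\lambda=20\ln n/\Phi_0\le1$ and $Y=\exp(\lambda\min\{\Phi,\Phi_0\})$. Only rotations change the expectation $\langle Y\rangle$. We have $|Y(c)-Y(c+i)|\le2\lambda\sqrt{Y(c)Y(c+i)}$. For a given $c$ the left side is nonzero for at most $d$ vertices $i$, where $d=n$ for marks and $d=2R$ for orphans. By Cauchy--Schwarz, the derivative of $\langle Y\rangle$ with respect to the angle has absolute value at most
$$
2\sum_{c,i}|Y(c)-Y(c+i)|\,\norm{\psi_c}\,\norm{a_i\psi_{c+i}}
\le4\lambda\sqrt{d\,\langle Y\rangle\langle\nu Y\rangle}
\le5\lambda\sqrt{d\ell}\,\langle Y\rangle .
$$
The last step uses $1\le Y\le n^{20}$ and the tail bound for $\nu$. The total angle is $2t\theta$, so $\ln\langle Y\rangle\le(\lambda T/5)\sqrt{d/n}\le6\ln n$ in both cases. By Markov's inequality, $\Phi\ge\Phi_0$ has probability at most $n^{-14}$.
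\end{proof}

We will also use the following estimate.

\begin{lemma}\label{lem:perm}
Let $W,W'\subseteq[n]$ have size $O(T)$, and let $J\subseteq W$ and $J'\subseteq W'$ have size $O(1)$. For a uniform permutation $\pi$ of $[n]$,
$$
\Pr[J\subseteq\pi(W')\mbox{ and }\pi(J')\subseteq W]=O(p^{|J|+|J'|}).
$$
The same holds conditioned on $\pi(v)=i$, for $v\notin J'$ and $i\notin J$.
\end{lemma}

\begin{proof}
Let $r=|J|+|J'|$, and specify the partner under $\pi$ of each vertex of $J$ and $J'$. If $j$ vertices of $J'$ are matched into $J$, there are $O(T^{r-2j})$ choices, each of probability $O(n^{j-r})$. Their total is $O(p^rR^{-j})$, and $R\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Merging Two Records}

Define the \emph{merging map} by $M\ket A\ket{A'}=\ket{A\triangle A'}$, acting as the identity on all other registers. It intertwines each step under ${\cal D}_{\rm no}$ with the same step under ${\cal D}_{\rm yes}$. We call $(A\triangle A',K,K')$ the \emph{merged record}. Its \emph{blank} vertices are the non-isolated vertices outside $K\cup K'$, and its \emph{blank components} are the components of the subgraph they induce.

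The norm of $M$ is huge, so we will restrict it to pairs that can be separated. A \emph{rule} declares each pair of records good or bad, subject to three requirements:
\begin{itemize}
\item in a good pair, $A\cap A'=\emptyset$;
\item marking a fresh vertex never turns a bad pair into a good one;
\item marking an orphan never turns a good pair into a bad one.
\end{itemize}
Let $\Lambda$ project onto the good pairs. A \emph{weighting} is a positive function $w$ on small good pairs such that $\sum1/w=O(1)$ over the pairs with any given merged record. By Cauchy--Schwarz, every $\xi$ supported on small good pairs satisfies
\begin{equation}\label{eq:kraft}
\norm{M\xi}^2=O(1)\cdot\norm{\sqrt w\,\xi}^2 .
\end{equation}

In this subsection $L$ and $F$ act on the first side. A \emph{move} joins two pairs that differ by one mark $i$ on the first side, or by one edge $e\subseteq K$ of $A$. It is \emph{critical} if exactly one of its ends is good. The \emph{weight} of a critical move is the weight of its good end, and other moves have weight $0$. Averages and probabilities refer to a uniform relabeling of the second side, with the first side and $i$ or $e$ fixed.

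\begin{lemma}\label{lem:leak}
Let $\psi$ be invariant under relabeling the second side. Consider the moves with an end in the support of $\psi$, and suppose that $\psi$ and both ends of these moves are small.
\begin{enumerate}
\item[(a)] Suppose that each move marking a fresh vertex has average weight $O(\beta/n)$. Suppose also that the moves marking an orphan $i$ fall into at most two classes, determined by $i$ and the first side, and that each class has a number $D\ge R$ such that
\begin{itemize}
\item each move in the class has average weight $O(\beta/D)$;
\item for a critical move in the class, the merged record of the end where $i$ is unmarked determines a list of $O(D)$ vertices containing $i$.
\end{itemize}
Then $\norm{M[\Lambda,L]\psi}^2=O(\ell\beta)\norm\psi^2$.

\item[(b)] Suppose that each edge flip is critical with probability $O(\gamma)$. Suppose also that, for each $e$, only $O(1)$ good ends of critical flips of $e$ share a merged record. Then $\norm{M[\Lambda,F]\psi}^2=O(\gamma)\norm\psi^2$.
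\end{enumerate}
\end{lemma}

\begin{proof}
Write $z$ for a pair of records. The numbers $\norm{\psi_z}$, $\norm{a_i\psi_z}$ and $\norm{\Pi_e\psi_z}$ do not change when the second side of $z$ is relabeled. Hence we may replace weights by their averages in the sums below.

(a) The commutator consists of the terms $\pm a_i^*$ and $\pm a_i$ along critical moves. We split it into four parts, each of constant sign.

\emph{Marking a fresh vertex, and marking an orphan.} Since $\sum_ia_i^*a_i=\nu$, we have $\norm{\sum_ia_i^*\xi_i}^2=O(\ell)\sum_i\norm{\xi_i}^2$ whenever the $\xi_i$ are supported on $\nu=O(\ell)$. For a fresh vertex the source of the move is good, so we commute $M$ past $a_i^*$, use this inequality, and then use~\eqref{eq:kraft}. For an orphan the target is good, so we use~\eqref{eq:kraft} first. Either way, the squared norm is at most $O(\ell)\sum_z\norm{\psi_z}^2$ times the total weight of the marking moves from $z$. On average this total is $n\cdot O(\beta/n)+O(R)\cdot O(\beta/R)=O(\beta)$.

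\emph{Unmarking a vertex that becomes fresh.} The target $z$ is good. By~\eqref{eq:kraft} and Cauchy--Schwarz, the squared norm is at most
$$
O(1)\sum_zw(z)\,h(z)\sum_{i\ \rm fresh}\norm{a_i\psi_{z+i}}^2,
$$
where $h(z)$ counts the fresh $i$ for which the move is critical and $\psi_{z+i}\ne0$. The average of $w(z)h(z)$ is $O(\beta)$, and $\sum_i\norm{a_i\psi}^2=O(\ell)\norm\psi^2$.

\emph{Unmarking a vertex that becomes an orphan.} Treat each class separately. Let $\xi_i$ be the part of $\psi$ on the sources of its critical moves at $i$. These sources are good. We must bound $\sum_ia_iM\xi_i$. Each merged record occurs in only $O(D)$ of the summands, so the squared norm is at most
$$
O(D)\sum_i\norm{a_iM\xi_i}^2\le O(D)\sum_i\norm{a_i\sqrt w\,\xi_i}^2=O(\ell\beta)\norm\psi^2 .
$$

(b) Let $\xi_e^+$ and $\xi_e^-$ be the parts of $\Pi_e\psi$ on the good and the bad ends of critical flips of $e$. Then
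$$
M[\Lambda,F]\psi=\sum_e\big(MX_e\xi_e^--X_eM\xi_e^+\big).
$$
The summands lie in the ranges of the different $\Pi_e$, so they are orthogonal. Both $X_e\xi_e^-$ and $\xi_e^+$ are supported on good ends, where $M$ has norm $O(1)$. Finally, $\sum_e\norm{\xi_e^\pm}^2=O(\gamma)\norm\psi^2$.
\end{proof}

\subsection{Separating a Merged Record}

For a pair of records let $Z=W\cap W'$. An \emph{incident} of a side is any of the following:
\begin{itemize}
\item[(E)] an edge of that side with both ends in $Z$;
\item[(O)] an orphan of that side that lies in $Z$;
\item[(C)] a cluster of that side all of whose anchors lie in $Z$.
\end{itemize}
A closed cluster is always an incident. Two distinct incidents \emph{clash} if they are on different sides, or if one has type (O) and the other has type (O) or (C). For the rest of this section, a pair is \emph{good} if no two incidents clash.

Let us check that this is a rule. A common edge would be an incident of both sides. Marking a fresh vertex only adds incidents. Marking an orphan $i$ leaves $Z$ unchanged and breaks the cluster of $i$ into \emph{pieces}, each of which has $i$ as an anchor. This can create an incident only if $i\in Z$. In that case, if the pair was good, the other side has no incident and $i$ was the only incident of type (O). So the new pair is good too.

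\begin{lemma}\label{lem:decode}
At most two good pairs have the same merged record. Hence $w=1$ is a weighting, and $\norm{M\Lambda}\le\sqrt2$.
\end{lemma}

\begin{proof}
In a good pair some side has no incident. We assume it is the second side, and recover the pair from $(A\cup A',K,K')$.

We have $Z\subseteq K'$. Thus no vertex of $K\setminus K'$ lies in $W'$, and all edges touching a blank component belong to a single side. Write $Z=(K\cap K')\cup Z_0$, where $Z_0$ is the set of orphans of the first side that lie in $Z$. Goodness gives $|Z_0|\le1$.

We claim that $Z_0$ consists of those vertices of $K'\setminus K$ that are joined to $K\setminus K'$ by a path whose inner vertices are blank. Followed from its end in $K\setminus K'$, such a path can only use edges of $A$, so its other end lies in $Z_0$. Conversely, let $v\in Z_0$. Its cluster is not an incident, so it has an anchor in $K\setminus K'$. The other vertices of the cluster are blank, which gives the path.

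So $Z$ is determined. A blank component of the second side is a cluster of that side, and therefore has a neighbor in $K'\setminus Z$. A blank component of the first side has no such neighbor. This determines $W'$. Finally, $A'$ is the set of edges with an end in $W'\setminus Z$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\psi=P\psi$ be invariant under relabeling either side. Put $q=Rp$ if no record in the support of $\psi$ has a closed cluster, and $q=1$ otherwise. Then
$$
\norm{M[\Lambda,L]\psi}^2=O(\ell Rq)\norm\psi^2,\qquad
\norm{M[\Lambda,F]\psi}^2=O(p^2q)\norm\psi^2 .
$$
\end{lemma}

\begin{proof}
Queries to the two graphs lie in orthogonal subspaces, so by symmetry we may assume that the first graph is queried. We apply Lemma~\ref{lem:leak} with $w=1$, $\beta=Rq$ and $\gamma=p^2q$.

Give each possible incident, other than a closed cluster, a \emph{witness} that must lie in $Z$: the two ends of the edge, the orphan, or one fixed anchor of the cluster. The sum of $p^{|J|}$ over all these witnesses $J$ is $O(Tp^2+Rp)=O(Rp)$. Clashing incidents on the same side have disjoint witnesses. By Lemma~\ref{lem:perm}, if there are no closed clusters, then requiring a specified incident to clash with another multiplies our bound on its probability by $O(Rp)$. When $q=1$ we simply drop this requirement.

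\emph{Flipping $e$.} This changes neither $Z$ nor the clusters. The move is critical only if $e$, when present, is an incident that clashes with another. This has probability $O(p^2q)$.

\emph{Marking a fresh vertex $i$.} The incidents of the first side do not change. So the move is critical only if some vertex $v$ of the second side is relabeled to $i$ and creates a new incident that clashes with another. There are $O(R)$ choices in which $v$ is an orphan or the only anchor of a cluster. There are $O(T)$ choices in which $v$ is an end of an edge or one of several anchors of a cluster, and each of these needs a second specified vertex in $Z$. On the same side, the witness of a clashing incident avoids these one or two vertices. The probability is therefore $O((R+Tp)q/n)=O(\beta/n)$.

\emph{Marking an orphan $i$ whose cluster is not closed.} In a critical move, the end where $i$ is unmarked is bad. Its only incidents that are absent from the other end are $i$ and the cluster of $i$. One of these must occur and clash, which has probability $O(pq)=O(\beta/T)$. The vertex $i$ is among the $O(T)$ non-isolated vertices of the merged record, so we can take $D=T$.

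\emph{Marking an orphan $i$ whose cluster is closed.} If $q=Rp$, this is the only closed cluster at either end of the move. The bad end must have some further incident, so the move is critical with probability $O(q)=O(\beta/R)$. To take $D=R$, we have to confine $i$ to a list of size $O(R)$. If $i\notin K'$, then $i$ is blank, and there are $O(R)$ blank vertices. If $i\in K'$, look at the good end. The cluster of $i$ has left at least one piece, whose only anchor is $i\in Z$. This piece is an incident of type (C), so no orphan lies in $Z$. Hence the piece is a blank component whose only neighbor is $i$, and there are $O(R)$ blank components.
\end{proof}

\subsection{Completing the Proof}

It remains to control closed clusters. The next lemma is proved in Section~\ref{sec:closed}.

\begin{lemma}\label{lem:closed}
In every state of the run under ${\cal D}_{\rm no}$, the probability that a record has a closed cluster is $O(Rp)$.
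\end{lemma}

Assuming it, we prove Theorem~\ref{thm:main}. Suppose that a tester with error at most $1/10$ makes $t\le T/(50\ell)$ queries. Split each state $\psi$ of its run under ${\cal D}_{\rm no}$ into three vectors: the part of $P\psi$ without closed clusters, the rest of $P\psi$, and $(I-P)\psi$. The first two are invariant under relabelings, and the second has squared norm $O(Rp)$. The third is negligible by Lemma~\ref{lem:size}, because $M[\Lambda,L]=M\Lambda L-LM\Lambda$ has norm $O(n)$ and $M[\Lambda,F]$ has norm $O(1)$. Lemma~\ref{lem:step} gives
$$
\norm{M[\Lambda,L]\psi}^2=O(\ell R^2p),\qquad\norm{M[\Lambda,F]\psi}^2=O(Rp^3).
$$

Let $\psi_{\rm yes}$ and $\psi_{\rm no}$ be the final states of the two runs. The map $M\Lambda$ sends the initial state under ${\cal D}_{\rm no}$ to the initial state under ${\cal D}_{\rm yes}$, and it commutes with the algorithm's own unitaries. Integrating over the rotations, summing over the flips, and using~\eqref{eq:par},
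$$
\norm{\psi_{\rm yes}-M\Lambda\psi_{\rm no}}
=O\Big(t\theta\sqrt{\ell R^2p}+t\sqrt{Rp^3}\Big)=O\Big(\sqrt{R^3p}\Big)=O(\delta^{7/2}).
$$
The projector onto acceptance also commutes with $M\Lambda$. Lemmas~\ref{lem:hard} and~\ref{lem:decode} now give
$$
\sqrt{9/10-o(1)}\le\sqrt2\cdot\sqrt{1/10+o(1)}+O(\delta^{7/2}),
$$
which is false for a small enough constant $\delta$. Hence $t>T/(50\ell)=\Omega(N^{4/7}/\log N)$. A constant number of repetitions reduces error $1/3$ to error $1/10$, so the theorem follows.\hfill$\qed$

\section{Proof of Lemma~\ref{lem:closed}}\label{sec:closed}

We treat one side, and regard the registers of the other side as part of the algorithm's workspace. We will construct an operator $\Gamma^*$ that removes a closed cluster, annihilates the initial state, and nearly commutes with the run. For the last property, the removed graph must be allowed to meet marked vertices by accident.

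\subsection{Inserting a Connected Graph}

Let $C$ be a connected graph on $k$ vertices of $[n]$, with $2\le k\le R$. We view $(C,\emptyset)$ as a second side that is never queried, so that $Z=W\cap V(C)$. In this section, a pair is \emph{good} if $|Z|\le2$ and the first side has no incidents other than closed clusters.

This is again a rule. A common edge would be an incident. Marking a fresh vertex can only increase $|Z|$. In a good pair $Z\subseteq K$, so marking an orphan produces pieces that have an anchor outside $Z$.

Given a merged record and a set $Z$, let $C(Z)$ consist of the edges inside $Z$, together with all edges that touch a blank component whose neighborhood is nonempty and contained in $Z$. For a good pair, the blank components are the clusters of the first side and the components of $C-Z$. Therefore
\begin{equation}\label{eq:CZ}
C=C(Z)\ \mbox{ if }Z\ne\emptyset,\qquad C\mbox{ is a blank component if }Z=\emptyset .
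\end{equation}

\begin{lemma}\label{lem:weight}
The following is a weighting:
$$
w=\begin{cases}
R/k&\mbox{if }|Z|\le1,\\
(R/k)(1+\deg_Au+\deg_Av)&\mbox{if }Z=\{u,v\}\mbox{ and }k\ge3,\\
T&\mbox{if }|Z|=k=2 .
\end{cases}
$$
\end{lemma}

\begin{proof}
It suffices to guess $C$ from the merged record with success probability $\Omega(1/w)$. Use one of three procedures, chosen at random.
\begin{enumerate}
\item Output a uniformly random edge.
\item Choose a uniformly random blank vertex, and let $B$ be the neighborhood of its component. Output the component if $B=\emptyset$, and $C(B)$ otherwise.
\item Choose $B$ in the same way. If $B=\{u\}$, choose uniformly among the edges at $u$ that do not enter a blank component with neighborhood $\{u\}$. If the edge leads to a marked vertex $v$, output $C(\{u,v\})$. If it enters a blank component with neighborhood $B'$, output $C(B')$.
\end{enumerate}
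The merged record has $O(T+R^2)=O(T)$ edges, so the first procedure handles $|Z|=k=2$. In the other cases, at least $k/3$ of the $O(R)$ blank vertices lie in $C$. Suppose that one of them is chosen. If $B=Z$, the second procedure succeeds by~\eqref{eq:CZ}. Otherwise $Z=\{u,v\}$ and, say, $B=\{u\}$. Since $C$ is connected, at least one of its edges is eligible in the third procedure, and every such edge gives the right answer. At most $\deg_Au$ other edges are eligible.
\end{proof}

A uniformly relabeled copy of $C$ contains $j$ specified vertices with probability at most $(k/n)^j$. Also, $\sum_{u\in W}(1+\deg_Au)=O(T)$ for a small first side. Setting $w=0$ on bad pairs, and writing $\Exp[w;{\cal E}]$ for the average of $w$ times the indicator of ${\cal E}$, we get
\begin{align}
\Exp[w;\,Z\ne\emptyset]&=O(Rp+Rkp^2+Tp^2)=O(Rp),\label{eq:acc}\\
\Exp[w;\,|Z|=2,\ i\in V(C)]&=O(Rk^2p^2/n)=O(R^3p^2/n)&&\mbox{for fresh }i,\label{eq:fresh}\\
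\Exp[w;\,u\in Z]&=O(R/n+Rkp^2)=O(R^2p^2)&&\mbox{for }u\in W.\label{eq:orph}
\end{align}
In~\eqref{eq:fresh} only $k\ge3$ contributes, and in~\eqref{eq:orph} we used $w=O(RT/k)$ when $|Z|=2$.

\subsection{Counting Closed Clusters}

Introduce a register with a basis vector $\ket S$ for each isomorphism type $S$ of connected graphs with between $2$ and $R$ vertices. Let the isometry $E$ send $\ket S$ to the uniform superposition of the $\mu_S$ copies of $S$ on $[n]$. With $\Lambda$ given by the present rule, define
$$
\Gamma=M\Lambda E=\Gamma_0+\Gamma_1,
$$
where $\Gamma_0$ collects the pairs with $Z=\emptyset$. By~\eqref{eq:CZ}, all three maps have norm $O(n)$. If the merged record of a good pair is small, then so is its first side. Hence~\eqref{eq:kraft} and~\eqref{eq:acc} give
\begin{equation}\label{eq:gamma1}
\norm{P\Gamma_1}^2=O(Rp).
\end{equation}

Next we bound $P[\Gamma,L]=PM[\Lambda,L]E$ and $P[\Gamma,F]=PM[\Lambda,F]E$. Queries to the other graph contribute nothing. A move changes each size by at most one, so we may restrict the inputs to within one of the bounds defining $P$. Vectors in the range of $E$ are invariant under relabeling $C$, so Lemma~\ref{lem:leak} applies.
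\begin{itemize}
\item Marking a fresh vertex $i$ is critical only if $|Z|=2$ and $i\in V(C)$. This is covered by~\eqref{eq:fresh}.
\item Marking an orphan $i$ is critical only if $V(C)$ contains $i$, or the cluster of $i$ has anchors and $V(C)$ contains all of them. This is covered by~\eqref{eq:orph}, applied to $i$ and to one fixed anchor. When unmarked, $i$ is one of the $O(R)$ blank vertices, so we can take $D=R$.
\item Flipping $e$ is critical only if $Z=e$, which has probability at most $(R/n)^2$. By~\eqref{eq:CZ}, the good end is then determined by $e$ and its merged record.
\end{itemize}
Thus we can take $\beta=R^3p^2$ and $\gamma=(R/n)^2$, and obtain
$$
\norm{P[\Gamma,L]}^2=O(\ell R^3p^2),\qquad\norm{P[\Gamma,F]}^2=O(R^2/n^2).
$$

Every record in the range of $\Gamma$ has an edge, so $\Gamma^*$ annihilates the initial state. It also commutes with the algorithm's own unitaries. Take adjoints in the last two bounds, accumulate them along the run, and use Lemma~\ref{lem:size} for the parts outside the range of $P$. For every state $\psi$ of the run this gives
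$$
\norm{\Gamma^*\psi}=O\Big(t\theta\sqrt{\ell R^3p^2}+tR/n+n^{-2}\Big)=O(R^2p)=O\big(\sqrt{Rp}\big),
$$
by~\eqref{eq:par}. Together with~\eqref{eq:gamma1} and Lemma~\ref{lem:size}, it follows that
\begin{equation}\label{eq:gamma0}
\norm{\Gamma_0^*P\psi}^2=O(Rp).
\end{equation}

We finish by showing that the left side of~\eqref{eq:gamma0} counts closed clusters. Let $\xi=P\psi$, and let $\xi_{A,K}$ be its component on the record $(A,K)$, with the edge register omitted. The component of $\Gamma_0^*\xi$ on $(A,K)$ and $S$ is
$$
\mu_S^{-1/2}\sum_C\xi_{A\cup C,K},
$$
where $C$ ranges over the copies of $S$ that avoid $W$. Any two such copies are related by a permutation that fixes $W$ pointwise. This permutation moves only site registers in the state $\ket0$, and $\xi$ is invariant under it. So all the summands are equal. If they are nonzero, then $|W|\le2T$, and at least a $1-2Rp\ge1/2$ fraction of the copies of $S$ avoid $W$. The squared norm of the component is therefore at least $\frac12\sum_C\norm{\xi_{A\cup C,K}}^2$.

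Summing over $A$, $K$ and $S$ counts each record once for each of its closed clusters. By~\eqref{eq:gamma0} and Lemma~\ref{lem:size}, the probability of a closed cluster is $O(Rp)$.\hfill$\qed$

\section{Summary and Open Problems}

We showed that testing isomorphism of two unknown graphs takes $\Omega(N^{4/7}/\log N)$ quantum queries. This separates the problem both from its version with one unknown graph and from comparing distributions, and it rules out a quadratic speed-up.

The gap to the $O(N\log N)$ upper bound of~\cite{HLM} remains open. We expect, but have not proved, that $N^{1-o(1)}$ queries are necessary, so that there is no polynomial speed-up at all. The exponent $4/7$ comes from the condition $R^3p\ll1$, and a rule that tolerates more incidents might raise it. Beyond $N^{2/3}$ queries, however, even a classical algorithm produces many incidents on both sides, so a near-linear bound will need a different way of separating the records.

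\begin{thebibliography}{99}

\bibitem{Bel}
A.~Belovs.
\newblock Tight quantum lower bound for $k$-distinctness.
\newblock arXiv:2604.05133, 2026.

\bibitem{BR}
A.~Belovs and A.~Rosmanis.
\newblock Adversary lower bounds for the collision and the set equality problems.
\newblock {\em Quantum Information and Computation}, 18, 2018.

\bibitem{BHH}
S.~Bravyi, A.~W. Harrow, and A.~Hassidim.
\newblock Quantum algorithms for testing properties of distributions.
\newblock In {\em Proceedings of 27th STACS}, 2010. arXiv:0907.3920.

\bibitem{BFNR}
H.~Buhrman, L.~Fortnow, I.~Newman, and H.~R{\"o}hrig.
\newblock Quantum property testing.
\newblock In {\em Proceedings of 14th ACM-SIAM SODA}, pages 480--488, 2003.

\bibitem{CM}
J.~Carolan and C.~Majenz.
\newblock Compressed permutation oracles revisited.
\newblock arXiv:2609.28469, 2026.

\bibitem{CFMW}
S.~Chakraborty, E.~Fischer, A.~Matsliah, and R.~de Wolf.
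\newblock New results on quantum property testing.
\newblock In {\em Proceedings of 30th FSTTCS}, 2010. arXiv:1005.0523.

\bibitem{FM}
E.~Fischer and A.~Matsliah.
\newblock Testing graph isomorphism.
\newblock {\em SIAM Journal on Computing}, 38(1):207--225, 2008.

\bibitem{GZ}
A.~S. Gilani and X.~Zhou.
\newblock Superlinear quantum query lower bounds for subgraph detection.
\newblock arXiv:2609.40263, 2026.

\bibitem{HLM}
A.~W. Harrow, C.~Y.-Y. Lin, and A.~Montanaro.
\newblock Sequential measurements, disturbance and property testing.
\newblock In {\em Proceedings of 28th ACM-SIAM SODA}, 2017. arXiv:1607.03236.

\bibitem{LZ}
Q.~Liu and M.~Zhandry.
\newblock On finding quantum multi-collisions.
\newblock In {\em Proceedings of EUROCRYPT}, 2019.

\bibitem{MdW}
A.~Montanaro and R.~de Wolf.
\newblock A survey of quantum property testing.
\newblock {\em Theory of Computing Graduate Surveys}, 7, 2016. arXiv:1310.2035.

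\bibitem{OS}
K.~Onak and X.~Sun.
\newblock The query complexity of graph isomorphism: bypassing distribution testing lower bounds.
\newblock In {\em Proceedings of 50th ACM STOC}, 2018.

\bibitem{PW}
P.~Peng and J.~Wu.
\newblock Quantum lower bounds for collision problems.
\newblock arXiv:2611.01767, 2026.

\bibitem{WZ}
Q.~Wang and Z.~Zhang.
\newblock Quantum lower bounds by sample-to-query lifting.
\newblock arXiv:2308.01794, 2023.

\bibitem{Zha}
M.~Zhandry.
\newblock How to record quantum queries, and applications to quantum indifferentiability.
\newblock In {\em Proceedings of CRYPTO}, 2019.

\end{thebibliography}

\end{document}
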